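# Second-Order Limits of Elimination in Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety-critical sensing calls for tests that meet an error level $\delta$ with few samples. Lin, Nguyen, Xu and Ruchkin bounded the expected stopping time of Track-and-Stop with elimination by $L/D_0+O(\sqrt{L\log L})$, where $L=\log(1/\delta)$ and $D_0$ is the oracle rate. They proposed separated thresholds and stage-dependent schedules as routes to smaller lower-order terms. We bound what any such design can achieve on Gaussian instances with $K$ hypotheses whose oracle mixes $n\ge2$ actions. On almost every such scalar instance, their algorithm exceeds $L/D_0$ by $\Omega(\sqrt L)$, and every elimination schedule exceeds it by $\Omega(L^\gamma)$, where $\gamma=2^{-1-\lfloor (K-1)/(n-1)\rfloor}$. For every $K$ and $n$, we attain this exponent on an open set of instances. The construction postpones the elimination of clearly false hypotheses, so adding such hypotheses makes it faster. For observations of dimension at least $K-1$, the optimal exponent is generically $1/2$ with matched thresholds and $1/4$ with separated ones.

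## I. INTRODUCTION

In active hypothesis testing, a controller chooses measurements one at a time until it can name the true state with a prescribed reliability. In fault isolation and anomaly detection, every extra measurement delays a response. It therefore matters how closely a given design can approach the information bound.

Chernoff [2] found the leading term $L/D_0$ of the expected stopping time. Naghshvar and Javidi [3] and Nitinawarat et al. [4] extended this theory. For unrestricted policies, Keener [5] and Lalley and Lorden [6] studied the next term, which is bounded under suitable drift conditions. Peng and Cheng [7] recently showed that a degenerate oracle problem can produce an excess of order $L^{1/4}$, of order $\log L$, or of a continuum of other powers.

A second line of work starts from Track-and-Stop (TaS) [8], which tracks the oracle allocation of the current estimate. Tirinzoni and Degenne [9] combined such sampling rules with elimination, and Vershinin et al. [10] studied iterative pruning. Closest to us, Lin et al. [1] recompute the oracle on a shrinking set of opponents. They locate the benefit in the coefficient of a $\sqrt{L\log L}$ term. As future work, they suggest separating the elimination and stopping thresholds and making the schedule depend on the stage.

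These works do not say how small elimination can make the excess. Bounds for multistage tests [11] do not apply, because an elimination rule monitors the data at every round, and its crossing times carry information, as in level-triggered sampling [12].

We answer the question by treating each elimination as one scalar look at the data. Our contributions are as follows.

- **A lower bound for all elimination schedules.** Thresholds and actions may depend arbitrarily on the time, the champions and the past eliminations. The stopping rule may use all the data. A power of $L$ still remains, on instances where unrestricted policies have excess $O(\log L)$.
- **Matching constructions.** For scalar observations, the exponent is attained on an open set of instances for every $K$ and $n$. For high-dimensional observations, we determine it on almost every instance.
- **Tightness of the existing bound.** The remainder in [1] is generically of the right order for their algorithm, up to a factor $\sqrt{\log L}$, for every value of their aggressiveness parameter.

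Our constructions borrow two known ideas: re-planning for the observed deficit [5]–[7], and shrinking stage lengths by repeated square roots [11]. The main new tool is Proposition 2.

## II. PRELIMINARIES

### A. Gaussian Sensing Model

There are $K$ hypotheses and a finite action set $\mathcal A$. Under hypothesis $h$, action $a$ returns a sample from $\mathcal N(\mu_{a,h},I_p)$. Fix the true hypothesis $h^*$ and call the others *opponents*. Put
$$\theta_{a,g}=\mu_{a,h^*}-\mu_{a,g},\qquad d_a(g)=\tfrac12\|\theta_{a,g}\|^2 .$$
We realize the $k$-th sample of action $a$ as $\mu_{a,h^*}+\xi_{a,k}$, with independent standard Gaussian $\xi_{a,k}$. Write $S_a(k)=\sum_{j\le k}\xi_{a,j}$, and let $N_a(t)$ count the uses of $a$ up to time $t$.

Let $Z_t(i,g)$ be the log-likelihood ratio of $i$ against $g$. Then $Z_t(g):=Z_t(h^*,g)$ satisfies
$$Z_t(g)=\sum_a\Big(N_a(t)\,d_a(g)+\langle\theta_{a,g},S_a(N_a(t))\rangle\Big).\tag{1}$$
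The *champion* $\hat h(t)$ is the maximum-likelihood hypothesis, with a fixed tie-breaking rule.

### B. Policy and Objective

A policy is *$\delta$-PAC* if, under every hypothesis, it stops almost surely and errs with probability at most $\delta$. Its *excess* is $\mathbb E[\tau]-L/D_0$, where $\tau$ is the stopping time and
$$D_0=\max_{w\in\Delta(\mathcal A)}\min_{g\ne h^*}\sum_a w_ad_a(g).$$
Probabilities are under $h^*$ unless indicated. We write $\Lambda=\log L$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the instance. All bounds are for $\delta$ below an instance-dependent constant.

### C. Oracle Benchmark

**Assumption 1 (Nondegenerate oracle).** For each action, the $K$ means are distinct. There are a set $\mathcal A^*$ of $n$ actions and a set $\mathcal T$ of $n$ opponents such that $\mathbf D=(d_a(g))_{g\in\mathcal T,a\in\mathcal A^*}$ is invertible, the vectors $v=\mathbf D^{-1}\mathbf 1$ and $\lambda=\mathbf D^{-\top}\mathbf 1$ are positive, and
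$$\sum_{a\in\mathcal A^*}v_ad_a(g)>1\quad(g\notin\mathcal T),\qquad \zeta_a:=1-\sum_{g\in\mathcal T}\lambda_gd_a(g)>0\quad(a\notin\mathcal A^*).$$

We call the opponents in $\mathcal T$ *bottlenecks* and the others *easy*. By linear programming duality, $\sum_a v_a=\sum_g\lambda_g=1/D_0$. Moreover, $w^*=D_0v$ is the unique oracle allocation against any set of opponents containing $\mathcal T$. We study the case $n\ge2$, where several actions must be balanced.

For $u\in(\mathbb R^p)^{\mathcal A^*}$ and $U\subseteq\mathcal A^*$, define
$$\ell_{g,U}(u)=\sum_{a\in U}\langle\theta_{a,g},u_a\rangle,\qquad \ell_g=\ell_{g,\mathcal A^*},\qquad Mu=\mathbf D^{-1}(\ell_g(u))_{g\in\mathcal T}.$$
For a count vector $k\in\mathbb N^{\mathcal A^*}$, put $S(k)=(S_a(k_a))_{a\in\mathcal A^*}$ and define the *residual*
$$y(k)=Lv-k-MS(k).\tag{2}$$
Write $N(t)=(N_a(t))_{a\in\mathcal A^*}$. If only actions in $\mathcal A^*$ are used, then $\mathbf D\,y(N(t))=(L-Z_t(g))_{g\in\mathcal T}$. Thus $y_a$ is the number of further uses of $a$ that would be needed in the absence of noise.

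**Definition 1 (Instance classes).** An instance satisfying Assumption 1 with $n\ge2$ is:

- *generic scalar* if $p=1$, any $n$ of the $\ell_g$ are linearly independent, and no row of $M$ lies in the span of $\ell_{g_1,U_1},\dots,\ell_{g_{n-1},U_{n-1}}$ for any distinct $g_j$ and any sets $U_j$;
- *positive* if it is generic scalar, $M$ has positive entries, and every $a\in\mathcal A^*$ has $\theta_{a,g}>0$ for all $g$ and $v_ad_a(g)>1$ for all easy $g$;
- *rich* if, for some $a\in\mathcal A^*$, the $K-1$ vectors $\theta_{a,g}$ are linearly independent.

Lebesgue-almost every instance satisfies Assumption 1. Among those with $n\ge2$, almost all are generic scalar when $p=1$, and almost all are rich when $p\ge K-1$ (Lemma 1).

## III. Track-and-Stop with General Elimination Schedules

### A. Elimination Baseline

The algorithm Elim-TaS of [1] keeps an active set $G_t(i)$ for each hypothesis $i$, initially containing all other hypotheses. When $i$ is the champion, it removes $g$ from this set if
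$$Z_t(i,g)\ge\alpha L+b\log t+b',$$
where $\alpha\in(0,1]$ and $b,b'>0$ are fixed. It stops when the champion's set is empty.

Its target allocation is the champion's oracle allocation against the active set, and it follows this target by C-Tracking. The only tracking guarantee we need is that each count stays within $O(\sqrt t)$ of its cumulative target ([8, Lemma 7]; [1, Lemma 3]).

### B. Elimination Schedules

**Definition 2 (Schedule).** The *record* at time $t$ consists of a private random seed, the champions up to time $t$, and all active sets up to time $t$.

An *elimination schedule* chooses the action $A_{t+1}$ and thresholds $\beta_{t+1}(i,g)\in[-\infty,\infty]$ as measurable functions of the record. These functions may depend on $\delta$ and on the table of means. With $i=\hat h(t+1)$, the schedule then permanently removes from $G_t(i)$ every $g$ with $Z_{t+1}(i,g)\ge\beta_{t+1}(i,g)$.

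The stopping and recommendation rules may use all observations. For the analysis, sampling continues past $\tau$. The schedule is *certified* if all its thresholds are at least $L$.

Certified schedules generalize the matched-threshold design of [1], in which each elimination is a full-confidence rejection. They include TaS, its variant with elimination used only for stopping, and Elim-TaS with $\alpha=1$. General schedules also allow separated elimination and stopping thresholds.

Let $X_{\rm cert}(\delta)$ and $X_{\rm all}(\delta)$ be the infimum of the excess over $\delta$-PAC schedules in the two classes.

### C. Delayed Elimination Algorithm

Put $\beta=\log((K-1)/\delta)$. Our upper bounds use the following template, with Plans A and B specified in Appendix E.

**Algorithm 1 (Delayed elimination).**

1. Play a fixed action for $t_0=\lceil C\Lambda\rceil$ rounds, with all thresholds $+\infty$.
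2. Run Plan A or Plan B, computed as if $\hat h(t_0)$ were true. Each threshold stays at $+\infty$ until the plan uses that opponent. The certified version uses only easy opponents and raises any threshold below $\beta$ to $\beta$.
3. After the last planned elimination, and in any case at time $\lceil L^2\rceil$, set all thresholds to $\beta$. When the plan ends, repeat a fixed oracle action.
4. In the certified version, stop when the champion's active set is empty. In the separated version, stop when the champion leads every other hypothesis by $\beta$. Recommend the champion.

## IV. Second-Order Analysis of Stopping Time

We first show that a small excess forces the residual to pass close to zero. We then bound how much a few eliminations can reveal about the counts at which this happens. Complete proofs are in the appendix.

### A. Good event and the residual

Let $\mathcal G$ be the event that
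$$\|S_a(k')-S_a(k)\|\le C_1\sqrt{|k'-k|\,\Lambda}\qquad\text{for all }a\in\mathcal A\text{ and }0\le k,k'\le L^2 .$$
By a Gaussian union bound, we can fix $C_1$ so that $\Pr(\mathcal G^c)\le L^{-2K-4}$. Let
$$\nu=\inf\{t:\max_{g\in\mathcal T}Z_t(g)\ge L\}.$$

**Proposition 1 (Small excess forces a small residual).** Under Assumption 1, there is a constant $C_2$ with the following property. If a policy errs with probability at most $K\delta$ under every hypothesis and has excess at most $R\in[\Lambda,\sqrt L]$, then
$$\mathcal E_R:=\mathcal G\cap\{\|y(N(\nu))\|\le C_2R\}$$
has probability at least $1/2$.

### B. From eliminations to a recursion

List the eliminations from $G(h^*)$ that occur strictly before $\nu$ in chronological order, breaking ties by index:
$$(T_1,g_1),\dots,(T_J,g_J).$$
Put $T_0=0$. The *reserve* after the $j$-th elimination is
$$\rho_j=\min_{a\in\mathcal A^*}\big(N_a(\nu)-N_a(T_j)\big).$$

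**Definition 3 (Blind sets).** For a set $F$ of opponents, consider the spaces $V=\bigcap_{g\in F}\ker\ell_{g,U_g}$ over all choices of $U_g\subseteq\mathcal A^*$.

- $F$ is *count-blind* if, for every such $V$ and every $a\in\mathcal A^*$, some $u\in V$ has $(Mu)_a\ne0$.
- $F$ is *balance-blind* if every such $V$ contains a $u$ for which $Mu$ has both a positive and a negative entry.

**Proposition 2 (Window bound).** Under Assumption 1, there is a constant $C_*$ with the following property. Take any schedule, any $\varepsilon\in(0,1)$, and any $r,R$ with $\Lambda\le R\le\varepsilon\sqrt r$. Each of the following events, intersected with $\mathcal E_R$, has probability at most $C_*\varepsilon$.

(a) For some $0\le j<j'\le J$, we have $\rho_j\ge r$ and $\rho_{j'}\le\varepsilon\sqrt r$, and $\{g_{j+1},\dots,g_{j'}\}$ is count-blind.

(b) For some $0\le j\le J$, we have $\rho_j\ge r$, and $\{g_{j+1},\dots,g_J\}$ is balance-blind.

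The proof selects a window of samples from each action that no elimination splits. It then shifts the noise in these windows along a direction that the eliminations cannot see. No regularity of the thresholds is needed.

### C. Aggregation and main results

On a generic scalar instance, $n-1$ eliminations can reduce the reserve only from $r$ to order $\sqrt r$. If fewer than $n-1$ remain, an excess of order $\sqrt r$ is unavoidable. Iterating gives the lower bound below.

**Theorem 1 (Scalar observations).** Let $(X,B)$ be either $(X_{\rm cert},\,K-1-n)$ or $(X_{\rm all},\,K-1)$. On every generic scalar instance,
$$c\,L^{2^{-1-\lfloor B/(n-1)\rfloor}}\ \le\ X(\delta)\ \le\ C\,L^{2^{-1-\lfloor B/n\rfloor}}\log L .$$
On every positive instance, the lower exponent is attained:
$$X(\delta)\le C\,L^{2^{-1-\lfloor B/(n-1)\rfloor}}\log L .$$

**Theorem 2 (Rich observations).** On every rich instance,
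$$c\sqrt L\le X_{\rm cert}(\delta)\le C\sqrt{L\log L},\qquad cL^{1/4}\le X_{\rm all}(\delta)\le CL^{1/4}\log L .$$

**Remark 1 (Comparison with unrestricted policies).** On all these instances, a policy that samples using the full data has excess $O(\log L)$ (Appendix E; see [5]–[7] for finer results). The powers of $L$ are therefore the cost of steering by eliminations.

**Remark 2 (Direction of crossing).** The lower bound on $X_{\rm all}$ remains valid if an opponent may also be dropped at a downward crossing. In this larger class, the lower exponent of Theorem 1 is attained on every generic scalar instance for which $n-1$ does not divide $K-1$ (Appendix E).

The same tools apply to the baseline, including its aggressive regime.

**Corollary 1 (Elim-TaS).** Fix $\alpha,b,b'$. On every generic scalar or rich instance, Elim-TaS satisfies, for small $\delta$,
$$\mathbb E[\tau]\ge\frac{\alpha L}{D_0}+c\sqrt{\alpha L}.$$

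## V. ILLUSTRATIVE INSTANCES

The following examples are analytic; we report no simulations.

### A. Sensors with cross-talk

Fix $2\le n\le K-1$. Take $n$ actions and $n$ bottlenecks, with $\theta_{a,g}=1$ when $a=g$ and $\theta_{a,g}=\eta$ otherwise. Give every other opponent $\theta_{a,g}=2$. Then
$$v=\lambda=\frac{2}{1+(n-1)\eta^2}\mathbf 1,\qquad M=2I+2\eta(\mathbf 1\mathbf 1^\top-I)+O(\eta^2).$$
For small $\eta>0$, all the inequalities required of a positive instance hold strictly. By Lemma 1, almost every instance in a neighborhood is positive. Theorem 1 is therefore sharp for every $K$ and $n$.

For $n=2$, the exponents of the excess on these instances are as follows.

| $K$ | Elim-TaS | Best certified schedule | Best schedule |
|---|---|---|---|
| 3 | 1/2 | 1/2 | 1/8 |
| 4 | 1/2 | 1/4 | 1/16 |
| 5 | 1/2 | 1/8 | 1/32 |

Each added easy opponent leaves $D_0$ unchanged and halves both optimal exponents. Elim-TaS gains no power of $L$ from these opponents, because it discards them while order $L$ samples remain.

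### B. The skewed environment

The skewed environment of [1] has $K=5$ and $n=2$, and its oracle uses the last two actions. It satisfies Assumption 1 except that some means coincide. After almost any sufficiently small perturbation, Elim-TaS has excess $\Omega(\sqrt L)$. On the same instance, delayed elimination has excess $O(L^{1/4}\log L)$ in its certified version and $O(L^{1/8}\log L)$ in its separated version.

## VI. CONCLUSION

Separated thresholds and stage-dependent schedules can remove the square-root term of elimination-based testing, but a power of $L$ generically remains. For scalar observations, the smallest possible power is set by the number of usable eliminations and the size of the oracle's support. For rich observations, separation lowers the exponent from $1/2$ to $1/4$ and no further.

The results have limitations. They concern Gaussian models in which every action carries some information about every opponent. We have not estimated how small $\delta$ must be, and the matching bounds differ by a logarithmic factor. For scalar instances that are not positive, the exponent is undetermined when the two floors in Theorem 1 differ. The dimensions $1<p<K-1$ also remain open.

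## APPENDIX

### A. Basic ingredients

**Lemma 1 (Genericity).** Almost every table of means satisfies Assumption 1. Almost every such table with $n\ge2$ is generic scalar if $p=1$, and is rich if $p\ge K-1$.

*Proof.* Distinctness of the means and the linear independence conditions fail only on null sets.

Consider the program that minimizes $\sum_av_a$ subject to $v\ge0$ and $\sum_av_ad_a(g)\ge1$ for all $g$. An optimal basis gives Assumption 1 with weak inequalities. By Cramer's rule, each quantity required to be positive equals, up to sign and division by $\det\mathbf D$, a minor of the matrix $(d_a(g))$ bordered by one row or one column of ones. These minors are nonzero polynomials in $\theta$, so the inequalities are strict almost everywhere.

It remains to check the span condition for $p=1$. Fix $\mathcal A^*,\mathcal T$, a row $a$, and the pairs $(g_j,U_j)$. There are finitely many choices. Some $g^\circ\in\mathcal T$ is not among the $n-1$ opponents $g_j$.

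Fix all parameters except $z=(\theta_{b,g^\circ})_{b\in\mathcal A^*}$. Choose $u\ne0$ in the common kernel of the $\ell_{g_j,U_j}$, which does not depend on $z$. Cramer's rule and expansion along row $g^\circ$ give
$$(Mu)_a\det\mathbf D=\kappa_a\langle z,u\rangle+\sum_{b\ne a}\kappa_bz_b^2 .$$
The coefficients do not depend on $z$, and $\kappa_a$ is a cofactor of $\mathbf D$, which is nonzero almost everywhere. The right side is then a nonzero polynomial in $z$. So for almost every $z$, row $a$ of $M$ lies outside the span. Fubini's theorem finishes the proof. ∎

All $d_a(g)$ are positive. Hence, on $\mathcal G$, for every sampling rule and every opponent,
$$c(t-s)-C\Lambda\le Z_t(g)-Z_s(g)\le C(t-s)+C\Lambda\qquad(0\le s\le t\le L^2).\tag{3}$$
In particular $\nu\le CL$. With a suitable constant in $t_0$, the champion is $h^*$ throughout $[t_0,L^2]$. Also on $\mathcal G$, for count vectors in $[0,L^2]^n$,
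$$\|y(k')-y(k)+(k'-k)\|\le C\sqrt{\|k'-k\|\,\Lambda}.\tag{4}$$
Finally, if $\mathbb E[\tau]<\infty$, Wald's identity applied to $\sum_{g\in\mathcal T}\lambda_gZ_t(g)$ gives
$$\mathbb E[\tau]-\frac L{D_0}=\sum_{g\in\mathcal T}\lambda_g\,\mathbb E[Z_\tau(g)-L]+\sum_{a\notin\mathcal A^*}\zeta_a\,\mathbb E[N_a(\tau)].\tag{5}$$

### B. Proof of Proposition 1

We begin with a standard bound on the shortfall, also used in [7]. Changing measure on the event that $h^*$ is recommended gives
$$\Pr(Z_\tau(g)\le L-x)\le e^{L-x}K\delta+K\delta=Ke^{-x}+K\delta .$$
Changing measure without that restriction gives the bound $e^{L-x}$. Integrating the first bound over $x\le2L$ and the second over $x>2L$ shows that $\mathbb E[(L-Z_\tau(g))_+]\le C$. By (5),
$$\mathbb E\Big[\sum_{g\in\mathcal T}|Z_\tau(g)-L|+\sum_{a\notin\mathcal A^*}N_a(\tau)\Big]\le CR .$$
By Markov's inequality, with probability at least $1/2$, the bracket is at most $4CR$, $\tau\le L^2$, and $\mathcal G$ holds. Work on this event.

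If $\nu<\tau$, apply (3) on $[\nu,\tau]$ to an opponent that crosses at $\nu$. If $\nu>\tau$, apply (3) on $[\tau,\nu-1]$ to any bottleneck. In both cases $|\nu-\tau|=O(R)$.

It follows that $Z_\nu(g)=L+O(R)$ for $g\in\mathcal T$. Only $O(R)$ rounds up to $\nu$ use actions outside $\mathcal A^*$, and on $\mathcal G$ they contribute $O(R)$ to (1). Thus $\mathbf D\,y(N(\nu))=O(R)$. ∎

### C. Proof of Proposition 2

We treat both events together. In case (b), set $j'=J$. In case (a), let $a^\circ$ attain the minimum defining $\rho_{j'}$.

Put $w=\lfloor r/(2K+2)\rfloor$. Since $r\ge\Lambda^2$, we have $w\asymp r$ and $r/2\ge t_0$.

*1) Choosing windows.* Take an outcome in $\mathcal E_R$ and in the event under consideration. For $a\in\mathcal A^*$, the interval $[N_a(\nu)-r/2,\,N_a(\nu)]$ contains $K$ intervals $[k_a,k_a+w]$ with $k_a\in w\mathbb N$. Since $J\le K-1$, one of them has no $N_a(T_i)$ in its interior. Choose such an interval for each $a$. Then
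$$t_0\le k_a,\qquad k_a+w\le N_a(\nu)\le k_a+r.\tag{6}$$
For each $1\le i\le j'$ there is a set $U_i\subseteq\mathcal A^*$ with
$$N_a(T_i)\ge k_a+w\quad(a\in U_i),\qquad N_a(T_i)\le k_a\quad(a\in\mathcal A^*\setminus U_i).\tag{7}$$
Because $\rho_j\ge r$, we have $U_i=\emptyset$ for $i\le j$.

Call the data $j,j',(g_i,U_i)_{i\le j'}$, together with $a^\circ$ in case (a), a *type*. The number of types is bounded in terms of $K$. By blindness, we can fix for each type a unit vector $u$ with
$$\ell_{g_i,U_i}(u)=0\qquad\text{for all }i\le j'.\tag{8}$$
We choose it so that $(Mu)_{a^\circ}\ne0$ in case (a), and so that $Mu$ has entries of both signs in case (b).

Fix a type and a grid vector $k\in[0,L^2]^n$. Let $\mathcal B$ be the part of the event, within $\mathcal E_R$, on which this type and $k$ satisfy (6) and (7). Let $e$ be the unit vector in noise space that equals $u_a/\sqrt w$ on samples $k_a+1,\dots,k_a+w$ of each $a\in\mathcal A^*$, and vanishes elsewhere.

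**Claim.** If $\xi$ and $\xi'=\xi+ze$ both lie in $\mathcal B$, with the same seed, then $|z|\le C\varepsilon$.

*2) The two runs share a record.* Primes refer to the run on $\xi'$. Let $t^\circ=\min(T_{j'},T'_{j'})$ in case (a), and $t^\circ=\min(\nu,\nu')$ in case (b). We show by induction that the records agree at all $t<t^\circ$.

Suppose they agree at $t-1$. Then the action, thresholds and counts at $t$ agree. If $t\le t_0$, then by (6) no window sample has been used, so the data and the records agree.

If $t>t_0$, both champions are $h^*$. Suppose one run eliminates an opponent at time $t$. That opponent is $g_i$ for some $i\le j'$, so the common counts satisfy (7). By (1) and (8),
$$Z'_t(g_i)-Z_t(g_i)=z\sqrt w\,\ell_{g_i,U_i}(u)=0 .$$
The other run therefore eliminates $g_i$ as well. This completes the induction, and it follows that $N(t^\circ)=N'(t^\circ)$.

Put $\Delta=N'(\nu')-N(\nu)$. In case (a), the same calculation at time $t^\circ$ shows that both runs eliminate $g_{j'}$ then. Hence $|\Delta_{a^\circ}|\le\varepsilon\sqrt r$. In case (b), counts are nondecreasing, so $\Delta\ge0$ or $\Delta\le0$ coordinatewise.

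*3) The shift moves the required counts.* By (6), $N'(\nu')$ includes every window. Therefore
$$y'(N'(\nu'))=y(N'(\nu'))-z\sqrt w\,Mu .$$
Both outcomes lie in $\mathcal E_R$, so (4) gives
$$\|\Delta+z\sqrt w\,Mu\|\le2C_2R+C\sqrt{\|\Delta\|\Lambda}.$$
Write $s=|z|\sqrt w$. Since $\Lambda\le R$, this implies first that $\|\Delta\|\le C(s+R)$, and then that
$$\|\Delta+z\sqrt w\,Mu\|\le CR+C\sqrt{sR}.$$
In case (a), take coordinate $a^\circ$. In case (b), take a coordinate where $zMu$ is positive if $\Delta\ge0$, and one where it is negative otherwise. Either way,
$$cs\le\varepsilon\sqrt r+CR+C\sqrt{sR}.$$
Thus $s\le C\varepsilon\sqrt r$, which proves the claim.

*4) Summing over windows.* By (4) and (6), $\mathcal B$ is contained in $\mathcal W_k=\{\|y(k)\|\le Cr\}$. This event depends only on samples before the windows, so it is invariant under shifts along $e$.

Condition on the seed and on the noise orthogonal to $e$. The remaining coordinate is standard normal, and by the claim $\mathcal B$ confines it to a set of diameter at most $C\varepsilon$. Hence
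$$\Pr(\mathcal B)\le C\varepsilon\Pr(\mathcal W_k).$$
On $\mathcal G$, inequality (4) shows that any two vectors $k$ for which $\mathcal W_k$ holds are within distance $O(r)$. The grid has mesh $w\asymp r$, so there are $O(1)$ of them. Consequently
$$\sum_k\Pr(\mathcal W_k)\le C+(L^2+1)^n\Pr(\mathcal G^c)=O(1).$$
Summing over $k$ and over types proves the proposition. ∎

The proof used only that the decision to drop $g$ is determined by the record and the current likelihood ratio against $g$. It therefore also covers the downward crossings of Remark 2.

### D. Proofs of the lower bounds

If $R\le\sqrt L$, then on $\mathcal E_R$ equation (2) gives $N(\nu)=Lv+O(\sqrt{L\Lambda})$. So $\rho_0\ge r_0:=c_0L$ for some constant $c_0\le1$.

Fix $\varepsilon\in(0,1)$ with $2KC_*\varepsilon<1/2$, and define $r_{i+1}=\varepsilon\sqrt{r_i}$. Then $r_i\asymp L^{2^{-i}}$.

Let $0\le q\le K-1$, and suppose that a $\delta$-PAC schedule has excess at most $R=r_{q+1}$. Apply Proposition 1, and Proposition 2 with $r=r_0,\dots,r_q$. Some outcome in $\mathcal E_R$ then avoids events (a) and (b) at all these scales. We derive a contradiction from this outcome in each setting.

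*Theorem 1.* Take $q=\lfloor B/(n-1)\rfloor$. A certified schedule cannot eliminate a bottleneck before $\nu$, so $J\le B$ in both classes.

Every set of $n-1$ opponents is count-blind by Definition 1. Every set of at most $n-2$ opponents is balance-blind. Indeed, its kernel $V$ contains some $u\ne0$ with $\mathbf 1^\top Mu=0$, and $Mu\ne0$ because $M$ is invertible.

Let $m=\lfloor J/(n-1)\rfloor\le q$. Since (a) does not occur, induction gives $\rho_{i(n-1)}\ge r_i$ for all $i\le m$. At most $n-2$ eliminations follow the one numbered $m(n-1)$. Thus (b) occurs at scale $r_m$, a contradiction.

*Theorem 2.* By richness, for each $g\in\mathcal T$ there is a vector $u^g$, supported on a single action, with $\ell_g(u^g)=1$ and $\ell_{g',U}(u^g)=0$ for all $g'\ne g$ and all $U$. The vector $Mu^g$ is column $g$ of $\mathbf D^{-1}$.

Since $\mathbf D$ has positive entries and $n\ge2$, every row and column of $\mathbf D^{-1}$ has entries of both signs. So a set that omits a bottleneck is balance-blind, and a set containing at most one bottleneck is count-blind.

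For certified schedules, take $q=0$. Then (b) occurs with $j=0$.

For general schedules, take $q=1$. Since (b) does not occur with $j=0$, some $g_i$ is a bottleneck. Let $i$ be the first such index. Since (a) does not occur, $\rho_i\ge r_1$. The later eliminations omit $g_i$, so (b) occurs at scale $r_1$, a contradiction.

*Corollary 1.* Replacing $\delta$ by $\delta^\alpha$, we may assume $\alpha=1$. Ville's inequality bounds the error by $(K-1)\delta$.

On $\mathcal G$, (3) shows that no wrong champion eliminates $h^*$ before $\nu$. No bottleneck leaves $G(h^*)$ before $\nu$ either. The algorithm therefore runs until $\nu$, with target $w^*$ from time $t_0$ on. For $t\le\nu$, tracking gives $N_a(t)=w_a^*t+O(\sqrt L)$, and hence
$$Z_t(g)=tD_0\sum_{a\in\mathcal A^*}v_ad_a(g)+O(\sqrt{L\Lambda}).$$
Thus $\nu=L/D_0+o(L)$, while every easy opponent is eliminated by time $(1-c)L/D_0$. So $\rho_J\ge c'L$ on $\mathcal G$, for some constant $c'\le1$.

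The empty set is balance-blind, so (b) holds on all of $\mathcal G$ with $j=J$ and $r=c'L$. An excess of at most $R=\varepsilon\sqrt r$ would then give $1/2\le\Pr(\mathcal E_R)\le C_*\varepsilon$, a contradiction. ∎

### E. Proofs of the upper bounds

*1) Correctness and reduction to the residual.* Algorithm 1 recommends $i\ne h^*$ only if $Z_t(i,h^*)\ge\beta$ at some time. By Ville's inequality, the error is at most $(K-1)e^{-\beta}=\delta$.

For $t\ge\lceil L^2\rceil$, the event $\tau>t$ implies $Z_t(g)<\beta$ for some $g$. Since $\mathbb E[e^{-Z_t(g)/2}]\le e^{-ct}$, this has probability at most $Ke^{\beta/2-ct}$. Both arguments apply under every hypothesis, so the algorithm is $\delta$-PAC.

They also give $\mathbb E[\tau^2]=O(L^4)$, and hence $\mathbb E[Z_\tau(g)^2]=O(L^4)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(1)$ to the right side of (5).

From now on we work on $\mathcal G$, where the plan for $h^*$ is selected. Both plans last $O(L)$ rounds and use only actions in $\mathcal A^*$. Off $\mathcal G$, any negative number of prescribed plays is read as zero.

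Suppose that $\|y(N(t))\|\le x$, with $x\ge\Lambda$, at some time $t$ after the last planned elimination. The schedule need not know $t$. Then $Z_t(g)=L+O(x)$ for bottlenecks, and $Z_t(g)\ge L-O(x)$ for easy opponents. By (3), $\tau\le t+O(x)$ and $Z_\tau(g)\le L+O(x)$ for $g\in\mathcal T$. By (5), the excess is $O(x)$.

Define $x_0=L$ and $x_{i+1}=\sqrt{x_i\Lambda}$, so that $x_i=L^{2^{-i}}\Lambda^{1-2^{-i}}$. It suffices to reach $\|y\|=O(x_{q+1})$ for the appropriate $q$.

Below, $S,y,Z$ denote current values, and hats denote estimates computed from the record. By (1) and (2), an estimate of $S$ with error $O(x)$, where $x\ge\Lambda$, gives estimates of $y$ and of every $Z(g)$ with error $O(x)$. At time $t_0$, the estimate $\hat S=0$ has error $O(\Lambda)$.

*2) Plan A: $n$ eliminations per phase.* Let the instance be generic scalar, and put $q=\lfloor B/n\rfloor$. Phase $i$ starts with $y_a\asymp x_i$ for all $a$, and with $S$ known to within $O(x_{i+1})$. This holds for $i=0$. For $i<q$, the phase has two steps.

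First, play each $a\in\mathcal A^*$ exactly $\lfloor\hat y_a-\kappa x_{i+1}\rfloor$ times, where $\kappa$ is a constant chosen below. This changes $S$ by $O(x_{i+1})$. Hence $y_a=\kappa x_{i+1}+O(x_{i+1})$, and each $Z(g)$ is known to within $O(x_{i+1})$.

Second, take $n$ unused opponents. Give each the constant threshold $\hat Z(g)+Cx_{i+1}$, with $C$ large enough that this exceeds $Z(g)$. Play one action of $\mathcal A^*$ until all $n$ are eliminated. By (3), this takes $O(x_{i+1})$ rounds.

When $g$ is eliminated, $Z(g)$ equals its threshold up to $O(\Lambda)$. This determines $\ell_g(S)$ to within $O(\Lambda)$. During the rest of the step, $S$ moves by $O(x_{i+2})$. The $n$ functionals are independent, so $S$ is now known to within $O(x_{i+2})$.

None of the implicit constants in these two steps depends on $\kappa$. Choosing $\kappa$ large therefore gives $y_a\asymp x_{i+1}$, as the next phase requires. In the certified version, all easy opponents exceed $\beta$ from the end of the first step on, so raising thresholds to $\beta$ changes nothing.

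After $q$ phases, play each action $\lfloor\hat y_a\rfloor$ times. Then $\|y\|=O(x_{q+1})$, which proves the first upper bound of Theorem 1.

For Theorem 2, use $q=0$ in the certified case. In the separated case, use $q=1$ with the $n$ bottlenecks. Their eliminations determine $MS$, and hence $y$, to within $O(x_2)$. This is all that the final step needs.

For Remark 1, a policy with the full data knows $y$ exactly. If all $y_a\le Y$, let $E=C\sqrt{Y\Lambda}$ and play each action $\lfloor y_a-2E\rfloor$ times. Afterwards every $y_a$ lies in $[E,3E]$. This step can be repeated with $Y=3E$ until $Y=O(\Lambda)$, which gives excess $O(\Lambda)$.

*3) Plan B: $n-1$ eliminations per phase.* Let the instance be positive, and put $q=\lfloor B/(n-1)\rfloor$. Plan A covers $q=0$, so assume $q\ge1$.

*Driving one coordinate.* Suppose that $S$ is known to within $O(\Lambda)$ and that $y_a\ge x\ge0$. To *drive $y_a$ to $x$*, take an unused opponent $g$ and play only action $a$. At the $k$-th play, give $g$ the threshold
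$$\hat Z(g)+k\,d_a(g)+\frac{\theta_{a,g}}{M_{aa}}\,(\hat y_a-x-k),$$
where the estimates are those at the start of the drive.

Let $W_k$ be the noise accumulated in these $k$ plays. The coordinate $y_a$ has decreased by $k+M_{aa}W_k$, while $Z(g)$ has increased by $kd_a(g)+\theta_{a,g}W_k$. So $Z(g)$ minus its threshold equals
$$\frac{\theta_{a,g}}{M_{aa}}\,(x-y_a)+O(\Lambda).\tag{9}$$
The coefficient is positive, and single steps have size $O(\Lambda)$. Hence $g$ is eliminated at a time when $y_a=x+O(\Lambda)$. The elimination time then determines $W_k$ to within $O(\Lambda)$, so $S$ is again known to that accuracy. There are at most $K-1$ drives, so the constants stay bounded.

In the certified version, the first drive can end only when $N_a\ge Lv_a-o(L)$ for its action $a$. Since $v_ad_a(g)>1$, all easy opponents exceed $\beta$ from then on. Raising thresholds to $\beta$ again changes nothing.

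*Scales.* Let $m_*=\max_{a,b}|M_{ba}|$, and define
$$Y_0=2L\max_av_a,\qquad E_i=2nm_*C_1\sqrt{Y_i\Lambda},\qquad Y_{i+1}=3E_i .$$
Then $Y_i\asymp x_i$ and $E_i\asymp x_{i+1}$. A drive starting from $y_a\le2Y_i$ lasts at most $3Y_i$ rounds. So $n$ such drives disturb a coordinate that is not being driven by at most $(\sqrt3/2)E_i$ in total.

*Complete phases.* Phase $i$ starts with a set of *open* coordinates, each of order $x_i$ and at most $Y_i$. In phase $0$, all $n$ coordinates are open. In each later phase, $n-1$ are open and the remaining one equals $2E_i+O(\Lambda)$.

A complete phase drives the open coordinates in turn to $2E_i$, except that the last one is driven to $2E_{i+1}$. Each drive starts above its target and below $2Y_i$. At the end, the last coordinate is $2E_{i+1}+O(\Lambda)$. The other $n-1$ lie in $[E_i,3E_i]$ and become the open coordinates of phase $i+1$.

*The last phase.* Run complete phases $0,\dots,q-2$. In phase $i=q-1$, drive all open coordinates except one, say $a$, to $2E_i$. This uses exactly $q(n-1)\le B$ eliminations in total.

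Next play $a$ exactly $\lfloor\hat y_a-2E_i\rfloor$ times, with no planned elimination. The unobserved noise $W$ of these plays satisfies $|W|\le\omega:=C_1\sqrt{2Y_i\Lambda}$. Writing $M_{\cdot a}$ for column $a$ of $M$, we now have
$$y=\tilde y-WM_{\cdot a}+O(\Lambda),$$
where $\tilde y$ is known and has entries in $[E_i,3E_i]$.

Since $\omega M_{ba}\le E_i$, we can play each action $b$ exactly $\lfloor\tilde y_b-\omega M_{ba}\rfloor$ times. This leaves
$$y=(\omega-W)M_{\cdot a}+O(x_{q+1}),\qquad 0\le\omega-W\le2\omega .$$
The column $M_{\cdot a}$ is positive. We can therefore sample so that the additional counts pass successively through $(\lfloor zM_{ba}\rfloor)_b$ for $z=0,1,\dots,\lceil2\omega\rceil$. This takes $O(x_q)$ rounds and adds noise $O(x_{q+1})$. At the integer $z$ nearest to $\omega-W$, we have $\|y\|=O(x_{q+1})$. This proves the second upper bound of Theorem 1.

*4) The upper bound in Remark 2.* On a generic scalar instance $M_{aa}\ne0$, by the span condition with the $U_j$ taken to be the singletons other than $\{a\}$. If the coefficient in (9) is negative, end the drive at a downward crossing. Drives are then available without any sign assumption.

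Let $q=\lfloor (K-1)/(n-1)\rfloor$. If $n-1$ does not divide $K-1$, the $q(n-1)+1$ eliminations needed for $q$ complete phases are available. After these phases, play each action $\lfloor\hat y_a\rfloor$ times. This gives $\|y\|=O(x_{q+1})$. ∎
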